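\documentclass[conference,12pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Secret Deadlines against Self-Enforcing Collusion in Repeated Minority Games for Heterogeneous DTNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Delay Tolerant Network (DTN) can regulate its number of active relays by rewarding the first relay that delivers each message. In this paper we ask whether this regulation survives when the relays are far-sighted. Our $N$ relays share a discount factor and may communicate freely, but they cannot observe one another's activation or make side payments.

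We first locate the horizon at which the usual rule fails. Take identical relays with a fixed individual delivery probability, and a large target of $\Psi\le N/2$ active relays. Up to a horizon of $N/40$ messages, every equilibrium stays within $O(\sqrt\Psi)$ of the target on average. From $4N$ messages on, a cartel can cut the attendance to $O(\log N)$.

Our main result is a repair that works at every horizon. The destination uses a random deadline whose distribution is secret, and the source secretly puts a fixed fraction of the relays on leave. With the secret suitably scaled, every Nash equilibrium keeps the attendance within $O(\sqrt\Psi)$ of its competitive level $\Psi$ in discounted average, uniformly in $N$ and in the discount factor. This is the order of the fluctuations of the one-shot mixed equilibrium. The result allows independent private costs and speeds. It assumes delivery times with proportional hazards and a competitive delivery probability of at least $3/4$.
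\end{abstract}

\section{Introduction}

A Delay Tolerant Network (DTN) carries messages on mobile devices, which store a copy and hand it over when they meet the destination. Its performance depends on how many owners agree to spend energy as relays. The source cannot watch them, and it receives no timely report of what they do.

Chahin, Sidi, El-Azouzi, De Pellegrini and Walrand \cite{source} proposed to let competition solve this problem. Only the first relay to deliver is paid. Activation is then worthwhile only if few others are active, so the relays play a Minority Game, and the reward determines the equilibrium attendance $\Psi$. The scheme tolerates a poor knowledge of costs. With a posted price, a small error can move the attendance of identical relays from $0$ to $N$. With competition, it only moves $\Psi$ a little.

The analysis in \cite{source} concerns a single message, or relays that react to their immediate payoffs. In a real network the same devices serve many messages, and competition makes them burn the reward in energy. They would earn more by taking turns and punishing anyone who breaks the rota. The design goal of \cite{source} therefore depends on a further question: \emph{can a source without feedback hold far-sighted relays to its target, whichever equilibrium they select and however patient they are?}

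{\noindent\em Contribution of the paper:} We give a positive answer for relays that share a discount factor, do not observe one another's activation and make no side payments. They may communicate in any way, even through a trusted mediator.

We begin by showing that a new mechanism is needed. For $N\ge2\Psi$ identical relays with a fixed individual delivery probability, and $\Psi$ large compared with $\log N$, the usual rule is safe exactly up to a horizon of order $N$ (Theorem~\ref{thm:horizon}). At long horizons it has an equilibrium with a single active relay almost all the time. Drawing an independent random deadline for each message does not prevent this (Proposition~\ref{prop:iid}).

We then add two secrets which persist over many messages. The destination makes the relays race against a fictitious competitor of secret speed. The source privately puts each relay on leave with probability $\eps$. A relay can now claim to be on leave and stay active. Its peers only see a slightly faster competitor, and no length of observation tells the two situations apart.

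Theorem~\ref{thm:main} shows that this option forces every equilibrium to be nearly competitive. For fixed $\eps$ and a secret speed of order $\sqrt\Psi$, the discounted mean distance between the attendance and its competitive level $\Psi$ is $O(\sqrt\Psi)$. The constant depends neither on the discount factor nor on $N$. The energy spent and the rewards paid are nearly competitive too. The theorem assumes independent types, proportional hazards and a competitive delivery probability of at least $3/4$. If the source knows the discount factor, it can renew the secrets periodically and obtain the bound in every period (Corollary~\ref{cor:main}). Theorem~\ref{thm:general} treats several sources and time-varying costs, with an error that grows with the complexity of the relays' schedules.

\begin{remark}
The repair needs no end-to-end communication. The destination draws its secret alone. The source sends each relay one private bit whenever the secrets are drawn, which may be only once.
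\end{remark}

\textbf{Background on incentive mechanisms and repeated games:}\\
{\em First-to-deliver rewards.} These rewards are also studied under heterogeneous mobility in \cite{elazouzi}. Collusion among players who only observe their own wins is studied for auctions in \cite{blume}. Our cartels use the trigger strategies of Green and Porter \cite{gp} and the review blocks of Radner \cite{radner}.

{\em Anti-folk theorems.} Noise that is renewed in each round makes large populations behave myopically \cite{green,sabourian,alnajjar}. Quantitative versions are given in \cite{pru,swmany}. These bounds lose their force as the discount factor tends to one in a fixed population.

The closest work is by Sugaya and Wolitzky \cite{sw20,sw23}, whose bounds hold at every discount factor. They assume symmetric players, some of whom may be committed to a fixed action, and they let a rational player imitate a committed one. Our proof builds on this imitation idea. They determine behavior when some action is pairwise or population dominant. They also bound payoffs in other games, and show for instance that profits vanish in large linear Cournot markets. A bound on profits would not suffice here, since a cartel can alternate between one and about $2\Psi$ active relays and earn nothing. We control the attendance itself, at the rate of the one-shot game, for asymmetric relays who are all rational. The uncertainty that makes imitation possible is supplied by the mechanism.

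Three other ideas have known antecedents. Hiding output behind an unknown persistent parameter is signal jamming \cite{riordan}. Secret reserve prices have been proposed against bidding rings \cite{thomas}. Summing deviations toward a benchmark outcome is the smoothness method \cite{roughgarden}.

Sec.~\ref{sec:model} gives the model and Sec.~\ref{sec:homo} analyzes the usual rule. Sec.~\ref{sec:main} contains the mechanism and the main theorem, and can be read directly after the model. Sec.~\ref{sec:user} extends it, Sec.~\ref{sec:appl} applies the results to two-hop routing, and Sec.~\ref{sec:disc} discusses the assumptions.

\section{Network model}\label{sec:model}

\subsection{System architecture and reward mechanism}

There are $N$ relays and, until Sec.~\ref{sec:user}, one source and one destination. In each round $t=0,1,\dots$ the source issues a message with lifetime $\tau$. Relay $i$ is either active ($a_{it}=1$) at cost $c_i>0$, or silent ($a_{it}=0$) at no cost. The first relay to deliver by time $\tau$ receives the reward, which we take as the unit of cost.

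Delivery times are independent across relays and rounds and have \emph{proportional hazards}: the time of an active relay $i$ exceeds $u$ with probability $H(u)^{w_i}$. Here $H$ is any continuous survival function with $H(0)=1$ and $Q:=H(\tau)\in(0,1)$, and $w_i\in(0,1]$ is the \emph{speed} of the relay. The \emph{attendance} is
\[
k_t=\sum_i w_ia_{it}.
\]
The message arrives by time $u\le\tau$ with probability $1-H(u)^{k_t}$. An active relay wins with probability $w_iP(k_t)$, where
\[
P(x)=\frac{1-Q^x}{x}=\int_Q^1z^{x-1}\,dz .
\]
When all speeds equal one, $k_t$ is the number of active relays and $P$ is the success probability used in \cite{source}.

\subsection{Network Game}

Each relay knows its type $(c_i,w_i)$. Types are independent, with arbitrary and possibly different distributions that the relays know. Complete information is a special case. Each relay maximizes its expected rewards minus costs, discounted by $\delta\in(0,1)$ per round. We call $T=\delta/(1-\delta)$ the \emph{horizon}.

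After a round, a relay observes only its own reward. Between rounds, relays may exchange any messages, directly or through a randomizing mediator that sees only those messages. A winner obtains a receipt for the round, which it may show or withhold. There are no payments between relays.

\begin{definition}
An \emph{equilibrium} is a Nash equilibrium, pure or mixed, of the repeated game with any such communication system.
\end{definition}

For a process $X$, we write its discounted average from round $t$ as
\[
\av{X}_t=(1-\delta)\sum_{t'\ge t}\delta^{t'-t}\,\E X_{t'} .
\]
We also write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The next lemma turns bounds on payoffs into bounds on attendance.

\begin{lemma}\label{lem:P}
Let $Q^\kappa\le1/4$, $p=P(\kappa)$ and $\Delta(K)=(K-\kappa)^2/\max(K,\kappa)$. For all $K>0$ and $V\ge0$,
\begin{gather}
\frac{p\,|K-\kappa|}{2\max(K,\kappa)}\le|P(K)-p|\le\frac{p\,|K-\kappa|}{K},\label{eq:slope}\\
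(P(K)-p)(V-K)\ge p\Big[\frac{\Delta(K)}4-\frac{2(V-\kappa)^2}{\kappa}\Big].\label{eq:point}
\end{gather}
If $K$ is random and $\E\Delta(K)\le A$, then
\begin{equation}\label{eq:abs}
\E|K-\kappa|\le\sqrt{\kappa A}+A .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The function $P$ is decreasing and convex, while $xP(x)=1-Q^x$ is increasing and concave. Monotonicity of $xP(x)$ gives the upper bound in (\ref{eq:slope}). Put $y=\kappa\ln(1/Q)\ge\ln4$. The derivative of $xP(x)$ at $\kappa$ is $py/(e^y-1)\le p/2$, so $P'(\kappa)\le-p/(2\kappa)$. For $K<\kappa$ the lower bound follows from convexity. For $K>\kappa$ it follows from $KP(K)\le\kappa p+p(K-\kappa)/2$.

If $|V-\kappa|\le|K-\kappa|/2$, the left side of (\ref{eq:point}) is at least $|P(K)-p|\,|K-\kappa|/2\ge p\Delta(K)/4$. Otherwise $\Delta(K)/4\le(V-\kappa)^2/\kappa$, and it suffices to bound the left side below by $-p(V-\kappa)^2/\kappa$. That side is negative in only two cases. If $V<K<\kappa$, its absolute value is at most
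\[
p(\kappa-K)(1-V/K)\le p(\kappa-V)(1-V/\kappa).
\]
If $\kappa<K<V$, its absolute value is at most $p(K-\kappa)(V-K)/K\le p(V-\kappa)^2/\kappa$.

Finally, $d=\E|K-\kappa|$ satisfies $d^2\le A\,\E\max(K,\kappa)\le A(\kappa+d)$ by the Cauchy--Schwarz inequality. This gives (\ref{eq:abs}).
\end{IEEEproof}

\section{Homogeneous energy cost: the collusion horizon}\label{sec:homo}

In this section all speeds equal one and all costs equal $c$. As in \cite{source}, the reward is set so that $c=P(\Psi)$ for an integer target $\Psi$. Keeping a fixed set of $\Psi$ relays active forever is then an equilibrium in which everybody earns zero. We say that a cartel \emph{dissolves} when it switches to this equilibrium.

\subsection{The usual reward}

\begin{thm}\label{thm:horizon}
Let $c=P(\Psi)$ and $N\ge2\Psi$.
\begin{itemize}
\item[(i)] There is $\Psi_0$, depending only on $Q$, such that if $\Psi\ge\Psi_0$ and $T\le N/40$, then every equilibrium satisfies $\av{|k-\Psi|}_t\le5\sqrt\Psi$ for all $t$.
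\item[(ii)] Let $k_0=1+\lceil2\ln N/\ln(1/Q)\rceil$. If $k_0\le\Psi/4$ and $T\ge4N$, then some equilibrium satisfies $\av{\one\{k=k_0\}}_0\ge1-3/N$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
(i) The idea is that an intruder who loses the race leaves no trace. Put $q=1-Q$, $\eta=Q^{\Psi/2}$ and
\[
x(k)=\Psi-k,\quad m(k)=P(k+1)-c,\quad G(k)=x(k)m(k),\quad\rho(k)=1-Q^k-kc .
\]
On the integers $G\ge0$. The total profit $\rho(k)$ lies between $0$ and $c\,x(k)$. Since $m$ and $x$ decrease,
\begin{equation}\label{eq:rearr}
m(k)^+x(k')^++m(k)^-x(k')^-\le G(k)+G(k').
\end{equation}
Take $\Psi_0\ge12$ so large that $Q^\Psi\le1/4$, $\Psi\eta\le c$ and $P(\Psi/2+1)\ge3c/2$ for $\Psi\ge\Psi_0$. If $k<\Psi/2$, then $\Psi qQ^k\le\Psi P(k+1)\le6G(k)$. If $k\ge\Psi/2$, then $P(k+1)\le2c$ and $Q^k\le\eta$. If $k\ge2\Psi$, then $m(k)\le-c/3$. Hence for all $k$,
\begin{equation}\label{eq:three}
P(k+1)\le2c+G(k)/2,\qquad\Psi qQ^k\le c+6G(k),\qquad\eta\,x(k)^-\le c+G(k).
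\end{equation}

\emph{Deviations.} Fix an equilibrium and let $Y_{it}=\sum_{t'>t}\delta^{t'-t}a_{it'}(P(k_{t'})-c)$. A relay can always fall silent for good, so $\av\rho_t\ge0$ and $\E[a_{it}Y_{it}]\ge0$.

Let $\xi_t$ be the probability that one extra active relay would have won round $t$, given the actions and rewards of that round. Suppose relay $i$ activates in round $t$ whenever it should be silent. If it loses, it continues as if it had been silent. If it wins, it falls silent for good. A loss changes nobody's reward, so the equilibrium condition reads
\begin{equation}\label{eq:intrude}
\E\big[(1-a_{it})\big(m(k_t)-\xi_tY_{it}\big)\big]\le0 .
\end{equation}

\emph{The size of $\xi_t$.} If nobody won, $\xi_t=q\ge c$. Otherwise $\xi_t=\xi(k_t)$, where $\xi(k)=\E[q/(d+1)\mid d\ge1]$ and $d$ is binomial with parameters $(k,q)$. The function $\xi$ decreases, because these binomial laws increase in the likelihood ratio order. From $P(k+1)=qQ^k+(1-Q^k)\xi(k)$ we get $P(k+1)-Q^k\le\xi(k)\le P(k+1)$. In particular $\xi(k)\ge\xi(\lceil\Psi/2\rceil)\ge c-\eta$ for $k<\Psi/2$. Thus
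\[
(\xi_t-c)^+\le m(k_t)^++q\,\one\{\text{nobody won}\},\qquad(\xi_t-c)^-\le m(k_t)^-+\eta .
\]
The profit made in round $t'$ by the relays that were silent in round $t$ lies between $0$ and $c\,x(k_{t'})$. By (\ref{eq:rearr}), (\ref{eq:three}) and $x^+\le\Psi$, its product with $\xi_t-c$ has expectation at most $c\,\E[7G(k_t)+2G(k_{t'})+2c]$. Now sum (\ref{eq:intrude}) over $i$, write $\xi_t=c+(\xi_t-c)$ and use $\E[a_{it}Y_{it}]\ge0$:
\begin{equation}\label{eq:sum}
\E[(N-k_t)m(k_t)]\le c\sum_{t'>t}\delta^{t'-t}\,\E\big[\rho(k_{t'})+7G(k_t)+2G(k_{t'})+2c\big].
\end{equation}

\emph{Conclusion.} Since $k\,m(k)\ge\rho(k)-P(k+1)$, (\ref{eq:three}) gives
\[
(N-k)m(k)=\frac N\Psi G(k)+\Big(\frac N\Psi-1\Big)k\,m(k)
\ge\frac N\Psi\Big(\frac{G(k)}2-2c\Big)+\Big(\frac N\Psi-1\Big)\rho(k).
\]
Let $y=\sup_t(\av G_t+\av\rho_t)$, which is finite. Take discounted averages in (\ref{eq:sum}), and use $N/\Psi-1\ge N/(2\Psi)$ and $cT\le N/(40\Psi)$. We obtain $y/2-2c\le(9y+2c)/40$, so $y\le8c$.

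Apply Lemma~\ref{lem:P} with $K=k+1$ and $\kappa=\Psi$. By (\ref{eq:slope}), $c\Delta(K)/2\le G(k)-m(k)\le G(k)+c$, so $\av{\Delta(K)}_t\le18$. By (\ref{eq:abs}), $\av{|k-\Psi|}_t\le\sqrt{18\Psi}+19$. This is at most $5\sqrt\Psi$ after increasing $\Psi_0$.

(ii) In each round a public lottery selects $k_0$ relays, and only they are active. If none of them shows a receipt, an alarm is raised and the cartel dissolves with probability $\theta$.

The hypotheses imply $N\ge16$, $Q^{k_0}\le N^{-2}$ and $\rho(k_0)\ge3/4-N^{-2}$. Define $U$ by $(1-\delta)U=\rho(k_0)/N-2Q^{k_0}$. Since $T\ge4N$, we have $\delta U\ge2$, and we may set $\theta=2/(\delta U)$. Then
\[
U=\rho(k_0)/N+\delta(1-\theta Q^{k_0})U .
\]
So $U$ is the value of the cartel to each relay, and an alarm costs each relay exactly $2$.

A selected relay wants to be active and to show its receipt: it earns $P(k_0)-c>0$ and makes an alarm less likely. An intruder earns less than $P(k_0+1)$. It raises the probability of an alarm by
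\[
k_0\big(P(k_0)-P(k_0+1)\big)=P(k_0+1)-qQ^{k_0}\ge P(k_0+1)/2,
\]
where we used $P(k_0+1)\ge(1-N^{-2})/N$. No one-round deviation is profitable, so this is an equilibrium. The discounted fraction of rounds before dissolution is $(1-\delta)UN/\rho(k_0)=1-2NQ^{k_0}/\rho(k_0)\ge1-3/N$.
\end{IEEEproof}

\subsection{Independent random deadlines}

The cartel above relies on the rarity of rounds without a winner. A natural response is to draw a hidden deadline in $[0,\tau]$ independently in each round, from a fixed law, and to pay the first relay only if it meets the deadline. Let $\pi(k)$ be the resulting probability that a given one of $k$ active relays wins, and set the reward so that $c=\pi(\Psi)>0$. The function $\pi$ is strictly decreasing, and a dissolved cartel again earns zero. The usual rule is the case where the deadline is always $\tau$.

\begin{proposition}\label{prop:iid}
Fix such a law, $2\le\Psi\le N$ and $\eta>0$. For all large enough $T$, some equilibrium satisfies $\av{\one\{k=1\}}_0\ge1-\eta$.
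\end{proposition}

\begin{IEEEproof}
Let $d=\pi(1)-\pi(2)$ and $A=2/d$. Play in blocks of $NM$ rounds. In a block the relays take turns, one per round, in a public and uniformly random order. At the end, relay $j$ shows the $X_j$ receipts from its own $M$ turns. Put
\[
F=\sum_j\big(M\pi(1)+M^{2/3}-X_j\big)^+,\qquad
U_0=\frac{\pi(1)-c}{N(1-\delta)},\qquad U=U_0-\frac{A\,\E F}{1-\delta^{NM}},
\]
where $\E F\le2NM^{2/3}$ is computed without deviations. The cartel then dissolves with probability $AF/(\delta^{NM}U)$.

As $\delta\to1$, $U/U_0$ tends to $1-A\,\E F/((\pi(1)-c)M)$. Fix $M$ so large that this limit exceeds $\max(1-\eta,0)$ and that $N^2Me^{-2M^{1/3}}\le d/2$. Then $U\to\infty$, so the dissolution probability is at most one for large $T$. The value of the cartel to each relay is $U$, and the discounted fraction of rounds before dissolution is $U/U_0$.

It remains to exclude deviations within one block. There, relay $i$ maximizes its discounted payoff minus $AF$. Using its own turns and showing its receipts improves both terms. Suppose it intrudes on $I$ other turns, possibly adaptively. Let $Z$ count the rewards it takes from relays that would have won alone, so that $\E Z=d\,\E I$.

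Intrusions never lower $F$. They raise it by $Z$ unless some $j\ne i$ would have won more than $M\pi(1)+M^{2/3}$ turns alone. Call this exception $\mathcal B$. Hoeffding's inequality gives $\Pr(\mathcal B)\le Ne^{-2M^{1/3}}$. Relay $i$ learns nothing about the other turns before its first intrusion, so $\{I\ge1\}$ is independent of $\mathcal B$. Hence
\[
\E[Z\one_{\mathcal B}]\le NM\Pr(I\ge1)\Pr(\mathcal B)\le(d/2)\,\E I .
\]
The intrusions therefore raise the expectation of $AF$ by at least $\E I$, and they earn at most $\E I$.
\end{IEEEproof}

\section{Heterogeneous device-dependent costs: a mechanism for every horizon}\label{sec:main}

A patient cartel averages out independent noise, so we use noise that persists. From now on, types are as general as in Sec.~\ref{sec:model}.

\subsection{Secret deadlines and secret leaves}

The mechanism has parameters $\eps\in(0,1)$, $\sigma\ge2$ and $L\in\{1,2,\dots,\infty\}$. Rounds are grouped into \emph{epochs} of length $L$. The following independent draws are made at the start of each epoch.
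\begin{enumerate}
\item The destination secretly draws a speed $B$ from the Gamma density
\[
f(b)=\frac{b^2e^{-b/\sigma}}{2\sigma^3},\qquad b>0,
\]
which has mean $\mu=3\sigma$ and variance $3\sigma^2$. In each round of the epoch it draws a deadline with survival function $H^B$. It pays the first relay only if that relay beats both $\tau$ and this deadline. A message that misses only the deadline is still accepted.
\item The source puts each relay \emph{on leave} with probability $\eps$. A relay on leave receives no copies during the epoch, so $a_{it}=0$. Each relay is told its own status privately, and gets no proof of it.
\end{enumerate}
The deadline acts as one more competitor, of speed $B$. An active relay thus wins with probability $w_iP(K_t)$, where $K_t=k_t+B$.

The reason for the leaves is as follows. Without them, a cartel could ask everybody to be active for a while, measure $B$, and detect any later intruder. A relay that claims to be on leave cannot be asked to take part in such a test.

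\subsection{Equilibria are nearly competitive}

Our benchmark is the outcome reached by relays that take the winning probability as given.

\begin{definition}\label{def:comp}
A \emph{competitive outcome} consists of a number $\Psi>0$, the price $p=P(\Psi+\mu)$, and decisions $a_i^*\in\{0,1\}$ such that $a_i^*=1$ if $c_i<w_ip$, $a_i^*=0$ if $c_i>w_ip$, and
\[
(1-\eps)\sum_i\E[w_ia_i^*]=\Psi .
\]
Ties are broken by independent coins, which we count as part of the types. The cost of the outcome is $C^*=(1-\eps)\sum_i\E[c_ia_i^*]$.
\end{definition}

Supply increases with $p$ and $P$ decreases, so there is a unique such $\Psi$ as soon as $\Pr(c_i<w_iP(\mu))>0$ for some $i$. By scaling the reward, the source can give it any value in $(0,(1-\eps)\sum_i\E w_i)$. This is the counterpart of the reward setting in \cite{source}. Moreover, $C^*$ is the least expected cost at which a fully informed controller could get expected attendance $\Psi$ from the relays that are not on leave.

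\begin{thm}\label{thm:main}
Suppose the competitive outcome satisfies $Q^\Psi\le1/4$, and that $\delta^L\le\eps/4$, which holds for every $\delta$ if $L=\infty$. Put
\begin{equation}\label{eq:Gamma}
R^2=\sigma^2+\frac{\Psi^2}{\sigma^2}+\frac\Psi\eps,\qquad\Gamma=15R+\frac{160R^2}\Psi .
\end{equation}
Then in every equilibrium, and for the first round $t_0$ of every epoch,
\[
\av{|k-\Psi|}_{t_0}\le\Gamma,\qquad
\Big\langle\sum_ic_ia_i\Big\rangle_{t_0}\le C^*+p\Gamma,\qquad
\av{kP(K)}_{t_0}\le p(\Psi+\Gamma).
\]
In particular, if $\sigma=\Theta(\sqrt\Psi)$ and $\eps\Psi\ge1$, then $\Gamma=O(\sqrt{\Psi/\eps})$, uniformly in $\delta$, $N$, $H$ and the type distributions.
\end{thm}

The three inequalities concern the attendance, the energy spent and the rewards paid. The statement is not vacuous: with finitely many types and no communication, for instance, an equilibrium exists as a limit of equilibria of the finite truncations.

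Fix an equilibrium. Number the epochs $0,1,\dots$ starting from $t_0$, let $B_l$ be the secret speed of epoch $l$, and drop the index $t_0$ from averages. Let $\ell_w(b)=f(b-w)/f(b)$, with $f=0$ on $(-\infty,0]$. This is the density of the law of $B+w$ with respect to that of $B$. For a round $t$ in epoch $j$, define
\begin{gather*}
Z_{it}=\prod_{l=0}^j\frac{\one\{i\text{ is on leave in epoch }l\}}\eps,\qquad
\Lambda_{it}=\ell_{w_i}(B_j)\prod_{l=0}^{j-1}\big(\eps+(1-\eps)\ell_{w_i}(B_l)\big),\\
W_t=(1-\eps)\sum_iw_ia_i^*Z_{it}\Lambda_{it}.
\end{gather*}
The variable $W_t\ge0$ depends only on types and secrets, and not on the strategies. The first lemma ties the equilibrium attendance to $W_t$. The second shows that $W_t$ is close to $\Psi$.

\begin{lemma}\label{lem:imit}
Let $J=\sum_i\big[(1-\eps)\E(w_ip-c_i)^+-\av{a_i(w_ip-c_i)}\big]$. Then $J\ge0$ and
\begin{equation}\label{eq:master}
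\av{(P(K)-p)(W-k)}+J\le0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Whatever its type, a relay is active in a given round with probability at most $1-\eps$. This gives $J\ge0$.

Let relay $i$ follow the equilibrium before $t_0$ and then deviate as follows. If $a_i^*=0$, it stays silent for good. If $a_i^*=1$, it sends the messages that its equilibrium strategy would send if it were on leave in every epoch from $t_0$ on. Meanwhile it is active whenever it is not really on leave, and it withholds the receipts so obtained.

Suppose $a_i^*=1$. Let $y_l=0$ if $i$ is really on leave in epoch $l$, and $y_l=1$ otherwise. Define an \emph{apparent} history by declaring $i$ on leave in every epoch, replacing $B_l$ by $B_l+w_iy_l$, and attributing the wins of $i$ to the deadline. In epoch $l$, the minimum of the true deadline and the delivery time of $i$ has survival function $H^{B_l+w_iy_l}$. Hence, given the types, the past before $t_0$ and the apparent secrets, the apparent history evolves exactly as an equilibrium history with those secrets. The value of $K_t$ is the same in the true and the apparent history.

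Let $t$ lie in epoch $j$. Given $y_0,\dots,y_j$, the law of the apparent history up to round $t$ therefore has density
\[
Z_{it}\prod_{l\le j:\;y_l=1}\ell_{w_i}(B_l)
\]
with respect to the equilibrium law. The $y_l$ are independent with mean $1-\eps$, and $i$ competes in round $t$ only if $y_j=1$. Averaging over them, the expected reward of the deviation in round $t$ is
\[
(1-\eps)\,\E\big[w_ia_i^*Z_{it}\Lambda_{it}P(K_t)\big],
\]
where the expectation is under the \emph{equilibrium} law. Its expected cost is $(1-\eps)\E[c_ia_i^*]$. Given the types, $Z_{it}\Lambda_{it}$ has mean one. So the deviation earns, in round $t$,
\[
(1-\eps)\,\E\big[w_ia_i^*Z_{it}\Lambda_{it}(P(K_t)-p)\big]+(1-\eps)\,\E(w_ip-c_i)^+ .
\]
The equilibrium strategy earns $\E[w_ia_{it}(P(K_t)-p)]+\E[a_{it}(w_ip-c_i)]$. The two strategies agree before $t_0$, so the discounted average of the former payoff is at most that of the latter. Summing over $i$ gives (\ref{eq:master}).
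\end{IEEEproof}

\begin{lemma}\label{lem:var}
$\av{(W-\Psi)^2}\le8\Psi^2/\sigma^2+4\Psi/\eps$.
\end{lemma}

\begin{IEEEproof}
We have $\E B^{-1}=1/(2\sigma)$ and $\E B^{-2}=1/(2\sigma^2)$. Also $(1+z)^{-2}\le1-2z+3z^2$ for $z\ge0$. Thus for every $w\ge0$,
\begin{equation}\label{eq:chi}
\E\,\ell_w(B)^2=\E\,\ell_w(B+w)=e^{w/\sigma}\,\E\Big(1+\frac wB\Big)^{-2}
\le e^{w/\sigma}\Big(1-\frac w\sigma+\frac{3w^2}{2\sigma^2}\Big)\le e^{3w^2/(2\sigma^2)} .
\end{equation}
For $w\le1$ and $\sigma\ge2$ this is at most $1+\chi$, where $\chi=2/\sigma^2\le1$. By convexity, the second moment of $\eps+(1-\eps)\ell_w(B)$ obeys the same bound.

Let $t$ lie in epoch $j$, and condition on the types. By the Cauchy--Schwarz inequality, $\E[\Lambda_{it}\Lambda_{i't}]\le(1+\chi)^{j+1}$ for all $i,i'$. The $Z_{it}$ are independent across $i$ and independent of the $B_l$, with mean one and second moment $\eps^{-(j+1)}$. Now average over the independent variables $w_ia_i^*\in[0,1]$. We get $\E W_t=\Psi$ and
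\[
\E W_t^2\le(1+\chi)^{j+1}\big(\Psi^2+\Psi\eps^{-(j+1)}\big).
\]
Since $(1+\chi)^{j+1}-1\le2^{j+1}\chi$, it follows that
\[
\E(W_t-\Psi)^2\le2^{j+1}\chi\Psi^2+(2/\eps)^{j+1}\Psi .
\]
Epoch $j$ has weight at most $\delta^{jL}\le(\eps/4)^j$ in the discounted average, and only $j=0$ occurs if $L=\infty$. Summing over $j$ gives at most $4\chi\Psi^2+4\Psi/\eps$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=\Psi+\mu$ and $V_t=W_t+B$, where $B$ is the secret speed in round $t$. Then $V_t-K_t=W_t-k_t$. By Lemma~\ref{lem:var},
\[
\av{(V-\kappa)^2}\le2\av{(W-\Psi)^2}+6\sigma^2\le16R^2 .
\]
Inserting (\ref{eq:point}) into (\ref{eq:master}) gives
\begin{equation}\label{eq:final}
\frac p4\av{\Delta(K)}+J\le\frac{32pR^2}\kappa .
\end{equation}
Both terms on the left are nonnegative. By (\ref{eq:abs}),
\[
\av{|K-\kappa|}\le12R+128R^2/\Psi .
\]
The first claim follows because $|k-\Psi|\le|K-\kappa|+|B-\mu|$ and $\E|B-\mu|\le2R$. More precisely, $\av{|k-\Psi|}\le14R+128R^2/\Psi$.

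For the second claim, the definition of $J$ gives $\av{\sum_ic_ia_i}=C^*+p\av{k-\Psi}+J$, and $J\le32pR^2/\Psi$ by (\ref{eq:final}). For the third, $kP(K)\le KP(K)\le p\max(K,\kappa)\le p(\Psi+\mu+|K-\kappa|)$, and $\mu\le3R$.
\end{IEEEproof}

\begin{remark}
The proof is unchanged if the total $K_t$ is announced exactly after each round, since the true and apparent histories agree on it. The guarantee thus does not come from the relays' observations being noisy.
\end{remark}

The theorem controls the whole delay distribution. With renewed secrets, it also serves a source that does not discount.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, every equilibrium has the following properties.
\begin{itemize}
\item[(i)] For every $u\le\tau$, the probability of delivery by time $u$ satisfies
\[
\av{1-H(u)^k}_{t_0}\ge1-H(u)^\Psi-\Gamma/\Psi .
\]
\item[(ii)] If $L$ is the least integer with $\delta^L\le\eps/4$, then in every epoch
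\[
\frac1L\sum_{t=t_0}^{t_0+L-1}\E|k_t-\Psi|\le\frac{6\Gamma}\eps .
\]
\end{itemize}
\end{corollary}

\begin{IEEEproof}
(i) The map $k\mapsto H(u)^k$ is convex and nonincreasing, so $H(u)^k\le H(u)^\Psi+(1-k/\Psi)^+$. (ii) We have $\delta^{L-1}>\eps/4$ and $(1-\delta)L\ge1-\delta^L\ge3/4$. Each round of the epoch thus has weight at least $3\eps/(16L)$ in $\av{\cdot}_{t_0}$.
\end{IEEEproof}

In case (ii) the leaves also rotate: in the long run each relay spends the same fraction $\eps$ of the time on leave.

\section{Heterogeneous user-dependent schedules}\label{sec:user}

Users visit different areas, and their costs vary over the day. We now allow $n_s$ sources, each with its own destination and a unit reward. A relay that is active in round $t$ pays $c_{it}$ and serves each source $s$ at speed $w_{ist}\in[0,1]$. Delivery times are independent across sources. The type of a relay is the whole array of its costs and speeds, known to it from the start, and types remain independent across relays. The attendance at source $s$ is $k_{st}=\sum_iw_{ist}a_{it}$.

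A leave now applies to all sources. For each epoch, the operator fixes a finite family of sets $D$ of pairs $(s,t)$, such that each pair of the epoch lies in exactly $h$ sets. It draws an independent secret $B_D$ with density $f$ for each set. In round $t$, destination $s$ uses the speed $B_{st}=\sum_{D\ni(s,t)}B_D$, which has mean $\mu=3h\sigma$.

A competitive outcome now consists of attendances $\Psi_{st}$, prices $p_{st}=P(\Psi_{st}+\mu)$ and type-dependent decisions $a_{it}^*\in\{0,1\}$. Each $a_{it}^*$ maximizes $a\,(\sum_sw_{ist}p_{st}-c_{it})$ over $a\in\{0,1\}$, and $(1-\eps)\sum_i\E[w_{ist}a_{it}^*]=\Psi_{st}$. We say that the outcome has \emph{complexity at most $\gamma$} if, for every relay, type and epoch,
\begin{equation}\label{eq:cover}
w_{ist}a_{it}^*=\sum_{D\ni(s,t)}x_D\quad\text{for all pairs $(s,t)$ of the epoch},
\end{equation}
for some coefficients $x_D\ge0$ with $\sum_Dx_D^2\le\gamma$. The operator does not need to know these coefficients.

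\begin{thm}\label{thm:general}
Consider a competitive outcome of complexity at most $\gamma$. Suppose that $\Psi/\beta\le\Psi_{st}\le\Psi$ and $Q^{\Psi_{st}}\le1/4$ for all $s,t$, that $\sigma^2\ge4\gamma$, and that $\delta^L\le\eps/4$. Define $\Gamma$ as in (\ref{eq:Gamma}), but with
\[
R^2=h\sigma^2+\frac{\gamma\Psi^2}{\sigma^2}+\frac\Psi\eps .
\]
Then in every equilibrium, and for the first round $t_0$ of every epoch,
\[
\frac1{n_s}\sum_s\av{|k_s-\Psi_s|}_{t_0}\le\beta^2\,\Gamma .
\]
\end{thm}

\begin{IEEEproof}
Let relay $i$ pose as being on leave from $t_0$ on, and play $a_{it}^*$ whenever it is not really on leave. By (\ref{eq:cover}), its activity in epoch $l$ has the same effect on the others as adding $x_D$ to each $B_D$. This shift has density $\ell_{il}=\prod_D\ell_{x_D}(B_D)$. By (\ref{eq:chi}), its second moment given the type is at most $e^{3\gamma/(2\sigma^2)}\le1+\chi$, where now $\chi=2\gamma/\sigma^2\le1$.

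Define $\Lambda_{it}$ with $\ell_{il}$ in place of $\ell_{w_i}(B_l)$, and put
\[
W_{st}=(1-\eps)\sum_iw_{ist}a_{it}^*Z_{it}\Lambda_{it},\quad K_{st}=k_{st}+B_{st},\quad V_{st}=W_{st}+B_{st},\quad\kappa_{st}=\Psi_{st}+\mu .
\]
The computation of Lemma~\ref{lem:imit}, with $\sum_sw_{ist}p_{st}-c_{it}$ in place of $w_ip-c_i$, gives
\[
\sum_s\av{(P(K_s)-p_s)(V_s-K_s)}\le0 .
\]
The computation of Lemma~\ref{lem:var} gives $\av{(W_s-\Psi_s)^2}\le4\chi\Psi^2+4\Psi/\eps$ for each $s$. As $B_{st}$ has variance $3h\sigma^2$, we get $\av{(V_s-\kappa_s)^2}\le16R^2$.

Let $\kappa=\Psi+\mu$. Then $\kappa/\beta\le\kappa_{st}\le\kappa$, and hence $P(\kappa)\le p_{st}\le\beta P(\kappa)$. Applying (\ref{eq:point}) to each pair $(s,t)$ yields
\[
\frac1{n_s}\sum_s\av{\frac{(K_s-\kappa_s)^2}{\max(K_s,\kappa_s)}}\le\frac{128\beta^2R^2}\kappa .
\]
The proof of (\ref{eq:abs}) still applies, since $\kappa_{st}\le\kappa$. It bounds the average of $|K_s-\kappa_s|$ by $12\beta R+128\beta^2R^2/\Psi$. Adding $\E|B_{st}-\mu|\le2R$ completes the proof.
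\end{IEEEproof}

If $\Psi\ge4\sqrt{\gamma h}$, taking $\sigma^2$ of order $\Psi\sqrt{\gamma/h}$ gives $R^2=O\big(\Psi(\sqrt{\gamma h}+1/\eps)\big)$. Three cases are of interest.
\begin{itemize}
\item {\em Restricted mobility.} Each relay serves at most $d$ sources, and its competitive schedule $w_{ist}a^*_{it}$ is constant in time. One secret per source gives $h=1$ and $\gamma=d$. The bound depends neither on the number of sources nor on the horizon.
\item {\em Time of day.} The competitive schedules are periodic with period $M$, and each relay serves at most $d$ sources. One secret per source and time slot gives $h=1$ and $\gamma=dM$. Again the horizon does not appear.
\item {\em Arrivals and departures.} There is one source and $L$ is a power of two. In each epoch, the competitive schedule of a relay is constant on some interval of rounds and zero elsewhere. Use one secret per dyadic interval, as in private counting \cite{dwork,chan}. Then $h=1+\log_2L$ and $\gamma\le2h$, so $R^2=O(\Psi(\log L+1/\eps))$.
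\end{itemize}

\section{Application to two-hop routing}\label{sec:appl}

With two-hop routing and Poisson contacts of rate $\lambda$, identical relays have $H(u)=(1+\lambda u)e^{-\lambda u}$. The value $\lambda\tau=3$ used in \cite{source} gives $Q\approx0.2$.

Let $u^*$ be the median delay promised by the target, so that $H(u^*)^\Psi=1/2$. While the cartel of Theorem~\ref{thm:horizon} lasts, a message arrives by $u^*$ with probability $1-2^{-k_0/\Psi}$. For $N=10^4$ and $\Psi=10^3$ we get $k_0=13$, and this probability is below $1\%$. At longer horizons, the cartel of Proposition~\ref{prop:iid} also lowers the probability of delivery by $\tau$ from nearly one to about $0.8$.

Under the mechanism of Sec.~\ref{sec:main}, with $L=\infty$, $\sigma=\sqrt\Psi$ and fixed $\eps$, the discounted probability of delivery by $u^*$ is at least $1/2-O(\Psi^{-1/2})$ in every equilibrium and at every horizon. We have not optimized the constants in $\Gamma$, and this bound is informative only for large $\Psi$. Its order, however, matches the one-shot game. In the fully mixed equilibrium of \cite{source} the attendance is binomial, so for $N\ge2\Psi$ it already misses the target by an amount of order $\sqrt\Psi$.

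\section{Discussion of Assumptions, Limitations and Future Work}\label{sec:disc}

{\noindent\bf Powers of the cartel}: Our guarantees cover all self-enforcing agreements without side payments. They do not cover transfers or binding contracts. They also need each relay to be able to hide its activity, which fails if peers can identify its radio during contacts.

{\noindent\bf Patience}: The relays share one discount factor. With $L=\infty$ the source need not know it, but the guarantee then says little about rounds far beyond the horizon. Corollary~\ref{cor:main}(ii) covers all epochs and uses $\delta$ to choose $L$. We do not know whether one mechanism can give an undiscounted guarantee for all $\delta$ at once.

{\noindent\bf Mobility pattern}: The baseline $H$ is arbitrary and may be heavy tailed, but relays differ only through proportional hazards. Types are independent, so the relays face no aggregate uncertainty about costs. Removing either assumption is open.

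{\noindent\bf Cost of the leaves}: The benchmark $C^*$ uses only relays that are not on leave, so a fraction $\eps$ of the cheap relays is lost. One may let $\eps\to0$. For $\sigma=\Theta(\sqrt\Psi)$, the relative error $\Gamma/\Psi$ still vanishes as long as $\eps\Psi\to\infty$.

\section{Conclusion}

Rewarding the first delivery regulates a DTN only as long as the relays compete, and identical relays can stop competing once their horizon is of the order of their number. Independent random deadlines do not stop a patient cartel. Two persistent secrets do, because they let any relay leave the cartel without ever being identified. Under the assumptions above, every equilibrium of the repeated game then tracks the competitive attendance to the same order as the one-shot mixed equilibrium, however patient the relays are.

\end{document}
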